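# A PROJECTION OPERATOR METHOD OF LOCAL ORDER FOUR, WITH MATCHING LOWER BOUNDS FOR SWEEP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection operator Newton method of Hauser (2002) uses one backward and one forward sweep per iteration and converges locally with order two. We give a method that converges locally with order four in \(L_\infty\), also with two sweeps per iteration and no derivatives beyond the second. The hypotheses are unchanged: a fixed finite horizon, \(C^3\) data, a pre-Hamiltonian strongly convex in the control, and second order sufficiency. The method minimizes the pre-Hamiltonian pointwise and evaluates second derivatives in both sweeps. Evaluating them in one sweep only gives order three. For \(C^{k+1}\) data, derivatives up to order \(k\) give order \(k^2\). This is best possible on \(C^{k+1}\) data among methods whose sweeps have bounded dimension and depend continuously on the data. For polynomial data and a fixed number of iterations, sweeps that depend smoothly on the data can improve our error exponent only if their dimension grows at least like \(n^{k+1}\) in the state dimension \(n\). Ours have dimension \(O(n^k)\).

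**Keywords:** nonlinear optimal control, trajectory optimization, projection operators, Riccati equations, order of convergence, lower bounds.

## 1. PROBLEM SETTING

This paper concerns the speed at which one can solve the problem

\[
\begin{aligned}
\text{minimize}\quad&\int_0^T l(t,x(t),u(t))\,dt+m(x(T))\\
\text{subject to}\quad&\dot x=f(t,x,u),\qquad x(0)=x_0\in\mathbb R^n,
\end{aligned}\tag{1}
\]

with \(u\) essentially bounded. Fix an integer \(k\ge2\) and assume the following.

**(A1)** The functions \(f,l,m\) are \(C^{k+1}\) in \((x,u)\). They and these derivatives are jointly continuous in all variables.

**(A2)** The pre-Hamiltonian \(H^-=l+p^Tf\) satisfies \(H^-_{uu}\ge r_0I\) for some \(r_0>0\).

Let \(\bar u(t,x,p)\) minimize \(H^-\), and let \(H(t,x,p)\) be the minimum value. By the implicit function theorem, \(\bar u\) and

\[
F:=H_p=f(t,x,\bar u),\qquad G:=-H_x=-H^-_x(t,x,\bar u,p)
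\]

are \(C^k\) in \((x,p)\). We seek a trajectory \(\xi^*=(x^*,u^*)\) that satisfies the second order sufficiency condition.

**(A3)** There is a costate \(p^*\) with \(u^*=\bar u(t,x^*,p^*)\), \(\dot p^*=G(t,x^*,p^*)\) and \(p^*(T)=\nabla m(x^*(T))\). Along this extremal, the second variation

\[
\int_0^T D^2_{(x,u)}H^-\cdot(\zeta,\zeta)\,dt+z(T)^T\nabla^2m\,z(T)
\]

is \(L_2\) coercive on the bounded trajectories \(\zeta=(z,v)\) of the linearized system with \(z(0)=0\).

The case \(k=2\), with \(f\) independent of \(t\), is the setting of (Hauser, 2002).

We use (A3) through the classical fact that the Riccati equation along the extremal,

\[
\dot P=G_x+G_pP-PF_x-PF_pP,\qquad P(T)=\nabla^2m(x^*(T)),\tag{2}
\]

has a solution \(P^*\) on \([0,T]\). To see this, let \((X,Y)\) be the matrix solution of the linearization of \(\dot x=F\), \(\dot p=G\) with terminal value \((I,\nabla^2m)\). Suppose \(X(t_0)c=0\) with \(c\ne0\). The curve \((Xc,\bar u_xXc+\bar u_pYc)\) on \([t_0,T]\), extended by zero, is a nonzero linearized trajectory. Integration by parts shows that its second variation vanishes, contrary to (A3). Hence \(X\) is invertible and \(P^*=YX^{-1}\).

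Throughout, \(\|\cdot\|\) is the supremum norm. In Sections 3 and 4, constants \(C\) and smallness thresholds depend only on \(T,k,r_0\), the dimensions, bounds for \(x^*,p^*,P^*\) and the feedback gains, and bounds on bounded sets for the functions and derivatives in (A1).

## 2. TWO-WAY SWEEPS

Given a bounded gain \(K\), the projection operator \(\mathcal P\) maps a curve \((\beta,\mu)\) to the trajectory defined by

\[
\dot x=f(t,x,u),\qquad x(0)=x_0,\qquad u=\mu+K(t)(\beta-x).
\]

Hauser's method takes a Newton step in the tangent space of the trajectory manifold and then applies \(\mathcal P\). With unit steps, an iteration can be organized as two sweeps. The gain, adjoint and Riccati equations are integrated backward, and the step and its projection are integrated forward. Convergence is locally quadratic (Hauser, 2002, Proposition 5.1).

No choice of gain raises this order in general. Take \(\dot x=u\), \(x_0=0\), \(T=1\), \(l=u^2/2\) and \(m=e^x-1-x\). Then \(\mathcal P\) is affine, and for every \(K\) an iteration maps the constant control \(q\) to the constant control \(q^2/4+O(q^3)\).

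Later analyses also give order two. Feng and Zhang (2026) prove this for Newton's method in \(L_\infty\), with explicit radii. Discrete-time relatives of differential dynamic programming (Jacobson and Mayne, 1970) are treated in (Roulet et al., 2022; Xu et al., 2025). Multistep Newton methods (Traub, 1964) have higher order, but they need further linear solves and so, in a Riccati implementation, further sweeps.

The closest earlier algorithm is Extended LQR (van den Berg, 2013; Sun et al., 2014). It propagates a cost-to-go backward and a cost-to-come forward, relinearizing the dynamics in both passes at the minimizer of their sum. We take that idea from it, but know of no proof of an order above two for such a scheme. We combine it with the exact curvature of the Hamiltonian, with power series feedback (Al'brekht, 1961), and with coordinates in which the forward equation is solvable under (A3) alone.

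Let \(\mathcal V\) be the space of polynomial maps \(\mathbb R^n\to\mathbb R^n\) of degree at most \(k-1\), with any norm. Let \(J_a\phi\in\mathcal V\) denote the Taylor polynomial of \(\phi\) at \(a\).

The backward sweep approximates the extremals that satisfy the terminal condition by a graph \(p=\Pi(t,x)\). Truncating the invariance equation of this graph at a point \(a\) gives the vector field

\[
\mathcal B(t,a,\Pi)=J_a\big[x\mapsto G(t,x,\Pi(x))-D\Pi(x)F(t,x,\Pi(x))\big]
\]

on \(\mathcal V\).

The extremals that satisfy the initial condition need not form a graph over \(x\) or over \(p\). We use instead the coordinate \(y=p-\Pi(t,x)\), in which the canonical equations are

\[
\begin{aligned}
\dot x&=\tilde F(x,y):=F(t,x,\Pi(x)+y),\\
\dot y&=\tilde G(x,y):=G(t,x,\Pi(x)+y)-D\Pi(x)\tilde F(x,y)-\dot\Pi(x).
\end{aligned}\tag{3}
\]

The forward sweep approximates these extremals by a graph \(x=\Xi(t,y)\), using

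\[
\mathcal F(t,\Pi,\dot\Pi,\Xi)=J_0\big[y\mapsto\tilde F(\Xi(y),y)-D\Xi(y)\tilde G(\Xi(y),y)\big].
\]

Both vector fields involve derivatives of \(f\) and \(l\) of order at most \(k\). They are continuous in \(t\) and, uniformly in \(t\), Lipschitz in their other arguments on bounded sets.

A new backward graph \(p=\Psi(x)\) meets the forward graph where

\[
E(x):=x-\Xi\big(\Psi(x)-\Pi(x)\big)=0.\tag{4}
\]

Let \(\mathcal M(\Psi,\Pi,\Xi)\in\mathbb R^n\) be the result of \(\lceil\log_2k\rceil\) Newton steps for (4), started at \(\Xi(0)\).

**Algorithm (two-way projection operator method)**

**given** a continuous curve \(\alpha_1:[0,T]\to\mathbb R^n\), set \(\omega_1=\alpha_1(T)\)

**for** \(i=1,2,\ldots\)

*backward sweep*
\[
\dot\Pi_i=\mathcal B(t,\alpha_i,\Pi_i),\qquad \Pi_i(T)=J_{\omega_i}\nabla m,\tag{5}
\]
where, for \(i\ge2\),
\[
\begin{aligned}
\alpha_i(t)&=\mathcal M(\Pi_i(t),\Pi_{i-1}(t),\Xi_{i-1}(t)),\\
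\omega_i&=\mathcal M(\nabla m,\Pi_{i-1}(T),\Xi_{i-1}(T))
\end{aligned}\tag{6}
\]

*forward sweep*
\[
\dot\Xi_i=\mathcal F(t,\Pi_i,\dot\Pi_i,\Xi_i),\qquad\Xi_i(0,\cdot)\equiv x_0,\tag{7}
\]
together with the update
\[
\xi_i=(x_i,u_i)=\mathcal P(\beta_i,\mu_i),\qquad
\beta_i=\Xi_i(t,0),\quad\mu_i=\bar u(t,\beta_i,\Pi_i(t,\beta_i))\tag{8}
\]

**end**

Once (6) is substituted, (5) is an explicit differential equation for \(\Pi_i\). Every \(\xi_i\) is a trajectory. The gain in \(\mathcal P\) may change between iterations, subject to a fixed bound. We take the integrations and the evaluation of \(\bar u\) to be exact. The latter is a linear solve when \(f\) is affine and \(l\) is quadratic in \(u\).

For \(k=2\), write \(\Pi=\lambda+Px\) and \(\Xi=\beta-\Sigma y\), and put \(\Theta(x)=(H_x+PH_p)(t,x,\lambda+Px)\). With primes marking the previous iteration, the backward equations are

\[
\begin{gathered}
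-\dot P=D\Theta(\alpha),\qquad-\dot\lambda=\Theta(\alpha)-D\Theta(\alpha)\alpha,\\
\alpha=[I+\Sigma'(P-P')]^{-1}[\beta'-\Sigma'(\lambda-\lambda')].
\end{gathered}
\]

The forward equations are

\[
\begin{aligned}
\dot\beta&=H_p-\Sigma\,[\Theta(\beta)-\Theta(\alpha)-D\Theta(\alpha)(\beta-\alpha)],\\
\dot\Sigma&=A_c\Sigma+\Sigma A_c^T-H_{pp}-\Sigma\,[D\Theta(\beta)-D\Theta(\alpha)]\,\Sigma,
\end{aligned}\tag{9}
\]

where \(H_p\), \(H_{pp}\) and \(A_c=F_x+F_pP\) are evaluated at \((t,\beta,\lambda+P\beta)\). Each sweep thus contains one Riccati equation. Orders are counted per pair of sweeps, not per arithmetic operation.

We prove that

- under (A1)–(A3), the algorithm converges locally with order \(k^2\), and so with order four in Hauser's setting (Proposition 4.1);
- for \(k=2\), order three remains when second derivatives of \(H\) are evaluated in the backward sweep only (Proposition 4.2);
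- the error exponent cannot be improved by continuous sweeps of bounded dimension on \(C^{k+1}\) data (Proposition 5.2), nor, for a fixed number of iterations and large \(n\), by smooth sweeps of dimension \(o(n^{k+1})\) on polynomial data (Proposition 5.3).

## 3. SWEEP CALCULATIONS

One estimate serves for both directions of time.

**Lemma 3.1.** Let \(\dot v=f_1(t,v,w)\) and \(\dot w=f_2(t,v,w)\) on a compact interval, with \(f_1,f_2\) of class \(C^k\) in \((v,w)\). Let \(a\) be continuous, and let \(\Gamma(t)\in\mathcal V\) satisfy

\[
\dot\Gamma=J_{a(t)}\big[f_2(t,\cdot,\Gamma(\cdot))-D\Gamma(\cdot)f_1(t,\cdot,\Gamma(\cdot))\big].
\]

Then \(\delta(t)=\Gamma(t,v(t))-w(t)\) satisfies

\[
|\dot\delta|\le C\big(|\delta|+|a-v|^k\big).
\]

Here \(C\) depends only on bounds for \(a,v,w,\Gamma\) and on local \(C^k\) bounds for \(f_1,f_2\), assumed uniform in \(t\).

**Proof:** We have \(\dot\delta=\dot\Gamma(v)+D\Gamma(v)f_1(t,v,w)-f_2(t,v,w)\). By Taylor's theorem, up to an error of at most \(C|a-v|^k\), this equals

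\[
f_2(t,v,w+\delta)-f_2(t,v,w)-D\Gamma(v)\big[f_1(t,v,w+\delta)-f_1(t,v,w)\big].
\]

The last expression is bounded by \(C|\delta|\). ∎

Next we show that neither sweep escapes in finite time when it is centered on the solution.

**Lemma 3.2.** With \(\alpha=x^*\) and \(\omega=x^*(T)\), equations (5) and (7) have solutions \(\Pi^*,\Xi^*\) on \([0,T]\), bounded by \(C\). They satisfy \(\Pi^*(t,x^*(t))=p^*(t)\) and \(\Xi^*(t,0)=x^*(t)\).

**Proof:** Apply Lemma 3.1 with \((v,w)=(x^*,p^*)\) on compact subintervals of the maximal interval of existence of \(\Pi^*\). Since \(\delta(T)=0\) and \(a=v\), Gronwall's inequality gives \(\Pi^*(t,x^*)=p^*\).

Put \(P_j(t)=D^j\Pi^*(t,x^*(t))\). For \(1\le j\le k-1\),

\[
\dot P_j=D^j\big[G(t,\cdot,\Pi^*)-D\Pi^*F(t,\cdot,\Pi^*)\big](x^*)+P_{j+1}\cdot\dot x^*.
\]

The terms containing \(P_{j+1}\) cancel, because \(\dot x^*=F(t,x^*,p^*)\). For \(j=1\), what remains is (2), so \(P_1=P^*\). For \(j\ge2\), Leibniz's rule shows that what remains is affine in \(P_j\). Its coefficients are polynomials in \(P_1,\ldots,P_{j-1}\) and in derivatives of \(F,G\) along the extremal. By induction all the \(P_j\) are bounded, so \(\Pi^*\) exists on \([0,T]\).

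In the coordinates (3), the extremal is \((x^*,0)\). Lemma 3.1 with \((v,w)=(0,x^*)\) and \(a=0\) gives \(\Xi^*(t,0)=x^*(t)\) as long as \(\Xi^*\) exists. The function \(\tilde G(\cdot,0)\) is the difference between a function and its Taylor polynomial of degree \(k-1\ge1\) at \(x^*(t)\). Hence

\[
\tilde G(x^*,0)=0,\qquad\tilde G_x(x^*,0)=0.
\]

Put \(S_j=D^j\Xi^*(t,0)\). The first identity removes \(S_{j+1}\) from the equation for \(S_j\). The second removes the quadratic term from

\[
\dot S_1=\tilde F_y+\tilde F_xS_1-S_1\tilde G_y-S_1\tilde G_xS_1.
\]

So \(S_1\) solves a linear equation. For \(j\ge2\) the equation for \(S_j\) is affine in \(S_j\), as before. All the \(S_j\) are therefore bounded. ∎

**Lemma 3.3.** There is a \(\delta_0>0\) with the following property. Let \(\Pi,\Xi\in\mathcal V\) lie within \(\delta_0\) of \(\Pi^*(t),\Xi^*(t)\). Suppose that \(\Psi\in\mathcal V\) lies within \(\delta_0\) of \(\Pi^*(t)\), or that \(t=T\) and \(\Psi=\nabla m\). Then \(\mathcal M(\Psi,\Pi,\Xi)\) is defined and is Lipschitz in its polynomial arguments, uniformly in \(t\). With \(x^*,p^*\) evaluated at \(t\) and \(y=p^*-\Pi(x^*)\),

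\[
|\mathcal M(\Psi,\Pi,\Xi)-x^*|\le C\big(|\Psi(x^*)-p^*|+|\Xi(y)-x^*|+|y|^k\big).\tag{10}
\]

**Proof:** When the polynomial arguments take their reference values, \(E(x^*)=0\) and \(DE(x^*)=I\) in both cases. Moreover, \(E\) and \(DE\) are Lipschitz in \(x\) and in those arguments on bounded sets. So for small \(\delta_0\) we have \(|DE^{-1}|\le2\) on a fixed ball about \(x^*\), and the Newton map is Lipschitz there.

Put \(\eta=|\Psi(x^*)-p^*|+|\Xi(y)-x^*|\). Then

\[
|E(x^*)|\le C\eta,\qquad|\Xi(0)-x^*|\le C(\eta+|y|),\qquad\eta+|y|\le C\delta_0.
\]

A Newton step \(x\mapsto x^+\) in the ball satisfies \(|x^+-x^*|\le C(\eta+|x-x^*|^2)\). The finitely many iterates therefore stay in the ball, and the error after \(j\) steps is at most \(C(\eta+|y|^{2^j})\). The last step has \(2^j\ge k\). ∎

We now follow one iteration, regarding its centers \(\alpha,\omega\) as prescribed. With \(\xi=(x,u)\) the resulting trajectory, define

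\[
\begin{gathered}
a=\max\{\|\alpha-x^*\|,\,|\omega-x^*(T)|\},\qquad y(t)=p^*(t)-\Pi(t,x^*(t)),\\
p(t)=\Pi(t,x(t)),\qquad e=\|\xi-\xi^*\|+\|p-p^*\|.
\end{gathered}
\]

**Proposition 3.4.** If \(\alpha\) is continuous and \(a\) is small enough, then (5), (7) and (8) have unique solutions on \([0,T]\), and

\[
\|\Pi-\Pi^*\|+\|\Xi-\Xi^*\|\le Ca,\tag{11}
\]
\[
\|y\|\le Ca^k,\tag{12}
\]
\[
\sup_t|\Xi(t,y(t))-x^*(t)|\le C\|y\|^k,\tag{13}
\]
\[
C^{-1}\|y\|\le e\le C\|y\|.\tag{14}
\]

**Proof:** The terminal value in (5) is Lipschitz in \(\omega\). Gronwall's inequality gives \(|\Pi-\Pi^*|\le Ca\) as long as \(\Pi\) stays within distance one of \(\Pi^*\), and hence on all of \([0,T]\). Equation (5) then gives \(\|\dot\Pi-\dot\Pi^*\|\le Ca\). The same argument applied to (7) completes (11).

Taylor's theorem gives \(|y(T)|\le Ca^k\). Lemma 3.1 with \((v,w)=(x^*,p^*)\), integrated backward, now gives (12).

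The pair \((x^*,y)\) solves (3) exactly. Apply Lemma 3.1 with \((v,w)=(y,x^*)\), \(\Gamma=\Xi\) and expansion point zero. Here \(\delta(0)=0\), and forward integration gives (13).

By (13), \(\|\beta-x^*\|\le C\|y\|\), and so \(\|\mu-u^*\|\le C\|y\|\). Since \(\mathcal P(\xi^*)=\xi^*\), Gronwall's inequality shows that \(\xi\) exists and that \(\|\xi-\xi^*\|\le C\|y\|\). Both inequalities in (14) follow from

\[
p-p^*=\Pi(t,x)-\Pi(t,x^*)-y.\qquad∎
\]

## 4. LOCAL CONVERGENCE

Let \(a_i,y_i,e_i\) be the above quantities for iteration \(i\). In particular, \(a_1=\|\alpha_1-x^*\|\), and \(e_i\) is the \(L_\infty\) error in state, control and costate. The main result is that each of the two sweeps raises the error to the power \(k\).

**Proposition 4.1.** Assume (A1)–(A3). There are \(\epsilon_0>0\) and \(C\) such that, if \(a_1\le\epsilon_0\), all iterations are defined, \(e_i\to0\), and

\[
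e_{i+1}\le Ce_i^{\,k^2},\qquad e_i\le(Ca_1)^{k^{2i-1}}\qquad(i\ge1).\tag{15}
\]

In particular, for \(C^3\) data and \(k=2\), we have \(e_{i+1}\le Ce_i^4\).

**Proof:** Suppose that iteration \(i\) is defined and \(a_i\le\epsilon_0\). For \(i=1\) this follows from Proposition 3.4.

By (11) and Lemma 3.3, the equation (5), (6) for \(\Pi_{i+1}\) has a right side that is Lipschitz in \((\Pi_{i+1},\Pi_i,\Xi_i)\) while \(\Pi_{i+1}\) stays within \(\delta_0\) of \(\Pi^*\). Its terminal value is Lipschitz in \((\Pi_i(T),\Xi_i(T))\). If \((\Pi_i,\Xi_i)\) is replaced by \((\Pi^*,\Xi^*)\), the equation is solved by \(\Pi^*\), because (10) shows that \(\mathcal M\) then returns \(x^*\).

For small \(\epsilon_0\), Gronwall's inequality therefore yields a solution on \([0,T]\) with

\[
\|\Pi_{i+1}-\Pi^*\|\le Ca_i,\qquad a_{i+1}\le Ca_i.
\]

The resulting curve \(\alpha_{i+1}\) is continuous. By uniqueness, \(\Pi_{i+1}\) is also the solution of (5) with \(\alpha_{i+1},\omega_{i+1}\) prescribed. So Proposition 3.4 applies to iteration \(i+1\).

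Apply (10) to both lines of (6). The first term on the right of (10) is \(|y_{i+1}(t)|\) for \(\alpha_{i+1}(t)\), and zero for \(\omega_{i+1}\). Using (13) for iteration \(i\) and (12) for iteration \(i+1\), we obtain

\[
a_{i+1}\le C\big(\|y_{i+1}\|+\|y_i\|^k\big)\le C\big(a_{i+1}^k+\|y_i\|^k\big).\tag{16}
\]

Since \(a_{i+1}\le C\epsilon_0\) and \(k\ge2\), the term \(Ca_{i+1}^k\) can be absorbed on the left. Thus, for some \(C_1\ge1\),

\[
\|y_i\|\le C_1a_i^k,\qquad a_{i+1}\le C_1\|y_i\|^k.
\]

For small \(\epsilon_0\) this gives \(a_{i+1}\le a_i/2\), which closes the induction.

Each term of the sequence \(C_1a_1,\ C_1\|y_1\|,\ C_1a_2,\ C_1\|y_2\|,\ldots\) is at most the \(k\)th power of its predecessor. Together with (14), this proves (15). ∎

The starting curve need not be a trajectory, and no initial control or costate is required.

For \(k=2\) there is a cheaper variant. In the equation for \(\Sigma\) in (9), evaluate every coefficient at \(\alpha\) in place of \(\beta\). It becomes a Lyapunov equation, and the forward sweep needs no second derivatives of \(H\) beyond those of the backward sweep.

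**Proposition 4.2.** Assume (A1)–(A3) with \(k=2\). If \(a_1\) is small enough, all iterations of the variant are defined, and

\[
a_{i+1}\le Ca_i^3,\qquad e_i\le Ca_i^2.
\]

Thus \(e_i\to0\) with R-order at least three.

**Proof:** The modified vector field is Lipschitz in \((\alpha,\Pi,\dot\Pi,\Xi)\). The reference solution is unchanged, since \(\alpha=\beta=x^*\) along it. So (11) and (12) hold, and \(\|\beta-\alpha\|\le Ca\).

The modification therefore adds to \(\dot\Xi\) a linear function of \(y\) with norm at most \(Ca\). This adds \(Ca|y|\) to the bound in Lemma 3.1. The right side of (13) becomes \(C(\|y\|^2+a\|y\|)\), which is at most \(C\min\{\|y\|,a^3\}\). Hence (14) still holds, and (16) is replaced by \(a_{i+1}\le C(a_{i+1}^2+a_i^3)\). Absorption and induction finish the proof as before. ∎

## 5. LIMITS ON THE ORDER OF SWEEP METHODS

We show that the exponent \(k^{2i-1}\) in (15) is sharp. Fix a smooth function \(b\), supported in \((0,1)\), with \(\int b^2=1\). Consider (1) with \(T=3\), \(x_0=0\), \(m=0\) and

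\[
f=b(t)u,\qquad l=\tfrac12|u|^2+b(t-1)^2V^-(x)+b(t-2)^2V^+(x).\tag{17}
\]

Adding a clock state would make \(f\) autonomous. The state has a constant value \(q\) on \([1,3]\), and the cheapest control producing it is \(b(t)q\). So \(q^*=x^*(2)\) minimizes

\[
\tfrac12|q|^2+V^-(q)+V^+(q).\tag{18}
\]

Condition (A3) holds if the Hessian of (18) at \(q^*\) is positive definite.

A *sweep method* computes curves \(w_s:[0,3]\to\mathbb R^{N_s}\), backward for odd \(s\) and forward for even \(s\). The evolution of \(w_s\) at time \(t\) may use \(w_1(t),\ldots,w_s(t)\) and the entire functions \(f(t,\cdot,\cdot)\) and \(l(t,\cdot,\cdot)\). Its starting value may use the data and the earlier sweeps at its starting time. The state \(x_i\) of the \(i\)th iterate is part of \(w_{2i}\). Any initial guess is fixed for the family of problems considered. The unit step Newton method and our algorithm are sweep methods. Methods that consult the data at other times are not.

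Put \(W_s=w_s(2)\). By induction, the sweeps on either side of \(t=2\) are determined by the potential on that side and the values that have entered it. Hence

\[
W_s=\begin{cases}\phi_s(V^+,W_1,\ldots,W_{s-1}),&s\text{ odd},\\ \phi_s(V^-,W_1,\ldots,W_{s-1}),&s\text{ even},\end{cases}
\qquad x_i(2)\text{ is part of }W_{2i}.\tag{19}
\]

Only (19) is used below, and it may be taken as the definition.

Some regularity is needed, since one real number could otherwise encode a whole potential. Smooth protocols of the form (19), and rank arguments for them, go back to Abelson (1980). Our constructions adapt pointer chasing (Nisan and Wigderson, 1993). A related round bound for intersecting two curves, with messages measured in bits, appears in (Assadi et al., 2019).

We first need a topological tool. Let \(I\) be countable, let \(Z\subset[-1,1]^I\) be compact in the product topology, and let \(S\subset I\). Call \(Z\) *essential on \(S\)* if every continuous \(\psi:Z\to[-1,1]^S\) has a *coincidence*, that is, a point \(\theta\in Z\) with \(\psi(\theta)=\theta|_S\). Essential sets are nonempty. The whole cube is essential on \(I\), by the Schauder–Tychonoff fixed point theorem.

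This is the notion of a universal map (Holsztyński, 1967). Part (c) below is a covering argument of Lusternik–Schnirelmann type; compare (Karasev, 2014).

**Lemma 5.1.** Let \(Z\) be essential on \(S\), and let \(S_0,\ldots,S_N\) be disjoint subsets of \(S\).

(a) For \(v\in S\) and \(\tau\in[-1,1]\), the slice \(Z\cap\{\theta_v=\tau\}\) is essential on every subset of \(S\setminus\{v\}\).

(b) If \(Z=Z_0\cup\cdots\cup Z_N\) with each \(Z_j\) closed, then some \(Z_j\) is essential on \(S_j\).

(c) If \(\phi:Z\to\mathbb R^N\) is continuous, then some fiber of \(\phi\) is essential on some \(S_j\).

**Proof:** By Tietze's theorem, applied to each coordinate, a continuous map from a closed subset of \(Z\) into a cube extends to \(Z\).

(a) Extend a given map from the slice to \(Z\). Give it the value \(\tau\) in coordinate \(v\) and zero in the unused coordinates of \(S\). A coincidence of this map lies in the slice.

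(b) Otherwise, choose maps \(Z_j\to[-1,1]^{S_j}\) without coincidences. Extend them to \(Z\) and combine them, with zeros in the unused coordinates. A coincidence of the combined map lies in some \(Z_j\), a contradiction.

(c) Suppose not. For each \(w\in\phi(Z)\) and each \(j\), choose a continuous \(\psi_{w,j}:Z\to[-1,1]^{S_j}\) without coincidences in \(\phi^{-1}(w)\). Coincidence sets are compact. So \(w\) has an open neighborhood \(U_w\) such that no \(\psi_{w,j}\) has a coincidence in \(\phi^{-1}(U_w)\).

For \(j=0,\ldots,N\), consider the family of pairwise disjoint cubes

\[
\delta\Big(z+\tfrac{j}{N+1}(1,\ldots,1)+\big[0,\tfrac N{N+1}\big]^N\Big),\qquad z\in\mathbb Z^N.
\]

These families together cover \(\mathbb R^N\), since each coordinate of a point excludes at most one family. For small \(\delta\), every cube meeting \(\phi(Z)\) lies in some \(U_w\). Let \(Z_j\) be the preimage of the union of family \(j\). Choosing a suitable \(\psi_{w,j}\) over each cube gives a continuous map on \(Z_j\) without coincidences. This contradicts (b). ∎

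Let \(\mathcal G_\epsilon\) be the family of scalar problems (17) with \(V^\pm(0)=0\) for which \(g^\pm=-(V^\pm)'\) is \(C^k\) and

\[
\|g^\pm\|\le\epsilon,\qquad\|(g^\pm)^{(j)}\|\le\tfrac14\quad(1\le j\le k).
\]

These problems are strongly convex in the control, and \(q^*\) is the unique fixed point of \(g^-+g^+\). We have \(\|x^*\|,\|p^*\|\le2\epsilon\), and integrating (2) gives \(\|P^*\|\le1\). The constants of Proposition 4.1 are therefore uniform. For small \(\epsilon\), our algorithm started at \(\alpha_1=0\) has error at most \((C\epsilon)^{k^{2i-1}}\) throughout \(\mathcal G_\epsilon\).

Call a sweep method *continuous* if each \(W_s\) depends continuously on \((g^-,g^+)\) in the \(C^k\) norm. Our algorithm with a fixed gain is continuous, by continuous dependence for differential equations.

**Proposition 5.2.** Let \(0<\epsilon\le1\). Suppose a continuous sweep method on \(\mathcal G_\epsilon\) satisfies

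\[
\Delta:=\sum_{s\ge1}k^{-s}\log(N_s+1)<\infty,
\]

as it does when the \(N_s\) are bounded. Then there is a single problem in \(\mathcal G_\epsilon\) on which

\[
\|x_i-x^*\|\ge(c\epsilon)^{k^{2i-1}}\qquad\text{for all }i\ge1.
\]

The constant \(c>0\) depends only on \(k\) and \(\Delta\).

**Proof:** *The problems.* Take an infinite rooted tree in which each node of level \(s-1\) has \(M_s=4(N_s+1)\) children, the root having level zero. Label the children \(v\) of each node by the midpoints \(\tau(v)\) of the \(M_s\) equal subintervals of \([-1,1]\).

Choose a smooth \(\chi:\mathbb R\to[0,1]\), supported in \((-1,1)\) and equal to one on \([-\frac12,\frac12]\). Let \(\kappa\ge1\) bound its first \(k\) derivatives. Define

\[
h_0=\epsilon/2,\qquad\varrho_s=h_{s-1}/M_s,\qquad h_s=2^{-s-2}\kappa^{-1}\varrho_s^k.
\]

Give the root the center \(0\). Give a node \(v\) of level \(s\), with parent \(v'\), the center \(c_v=c_{v'}+h_{s-1}\tau(v)\) and the interval \(I_v=[c_v-\varrho_s,c_v+\varrho_s]\). The intervals of the children of \(v\) tile \([c_v-h_s,c_v+h_s]\), which lies in the middle half of \(I_v\). Intervals of the same level thus have disjoint interiors.

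Put \(g_v\equiv h_0\) for the root, and \(g_v(x)=h_s\chi((x-c_v)/\varrho_s)\) at level \(s\ge1\). For \(\theta_v\in[-1,1]\), set

\[
g^-=\sum_{v\text{ of even level}}\theta_vg_v,\qquad g^+=\sum_{v\text{ of odd level}}\theta_vg_v.
\]

We say that side \(-\) owns the even levels and side \(+\) the odd levels. Level \(s\ge1\) contributes at most \(2^{-s-2}\) to each of the first \(k\) derivatives, and \(\sum_sh_s\le\epsilon\). The series converge in \(C^k\), uniformly in \(\theta\). They define problems in \(\mathcal G_\epsilon\) that depend continuously on \(\theta\).

Suppose a path \(v_0,v_1,\ldots\) from the root satisfies

\[
\theta_{v_j}=\tau(v_{j+1})\tag{20}
\]

for all \(j\). The common point \(q\) of its intervals lies in the middle half of each of them. Therefore

\[
g^-(q)+g^+(q)=\sum_{j\ge0}h_j\tau(v_{j+1})=q,
\]

and so \(q=q^*\).

*The choice of problem.* We construct such a path together with decreasing compact sets \(Z_s^-,Z_s^+\) of parameters for the two sides. At stage \(s\) we require that

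1. \(W_1,\ldots,W_s\) are constant on \(Z_s^-\times Z_s^+\), and (20) holds there for \(j<s\);
2. each \(Z_s^\pm\) is essential on the nodes that its side owns in the subtree rooted at \(v_s\).

For \(s=0\), take the whole cubes.

Given stage \(s-1\), let \(\sigma\) be the side owning level \(s\). By (19), \(W_s\) is a continuous function on \(Z_{s-1}^\sigma\) alone. For each child \(v\) of \(v_{s-1}\), let \(S(v)\) be the set of nodes owned by \(\sigma\) in the subtree rooted at \(v\). These sets are disjoint.

If \(s\) is odd, apply Lemma 5.1(c) to \(W_s\) and any \(N_s+1\) of the sets \(S(v)\).

If \(s=2i\), first cover \(Z_{s-1}^\sigma\) by the closed sets \(\{x_i(2)\le c_{v_{s-1}}\}\) and \(\{x_i(2)\ge c_{v_{s-1}}\}\). By Lemma 5.1(b), either the first is essential on the union of the \(S(v)\) with \(\tau(v)>\frac12\), or the second is essential on the union of those with \(\tau(v)<-\frac12\). Each group has \(N_s+1\) children. Apply Lemma 5.1(c) to \(W_s\) on the set and group so obtained.

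In both cases we get a child \(v_s\) and a compact set \(Z_s^\sigma\), essential on \(S(v_s)\), on which \(W_s\) is constant. The other side owns \(v_{s-1}\). Slice its set by \(\theta_{v_{s-1}}=\tau(v_s)\). By Lemma 5.1(a), both requirements now hold at stage \(s\).

*The error.* By compactness, some \(\theta\) belongs to all the sets \(Z_s^-\times Z_s^+\). For this problem \(q^*\in I_{v_{2i}}\) for every \(i\). The choice made at stage \(2i\) gives

\[
|x_i(2)-q^*|\ge h_{2i-1}/2.
\]

Finally,

\[
k^{-s}\log h_s=\log(\epsilon/2)-\sum_{j=1}^sk^{-j}\log\big(2^{j+2}\kappa M_j^k\big).
\]

The sum is bounded in terms of \(k\) and \(\Delta\). Hence \(h_s/2\ge(c\epsilon)^{k^s}\). ∎

Thus, for small fixed \(\epsilon\), reaching accuracy \(\delta\) throughout \(\mathcal G_\epsilon\) takes at least \(\log_k\log(1/\delta)-O(1)\) continuous sweeps of bounded dimension. Our algorithm attains this count up to an additive constant.

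The problem just constructed has only finite smoothness. For polynomial data, the size of the sweeps is the obstruction. Fix \(i\ge1\) and \(d\ge1\), and put \(r=2i-1\) and \(n=4id\). Write \(q=(q_0,\ldots,q_r)\) with \(q_j\in\mathbb R^{2d}\). Let \(z_0\in\mathbb R^{2d}\), and let \(Q_1,\ldots,Q_r\) be homogeneous polynomial maps of \(\mathbb R^{2d}\) of degree \(k\). Reading \(Q_0(q_{-1})\) as \(\epsilon z_0\), define

\[
V^\pm(q)=\tfrac12\sum_j\big(|q_j-Q_j(q_{j-1})|^2-|q_j|^2\big),\tag{21}
\]

where the sum is over odd \(j\) for \(V^+\) and over even \(j\) for \(V^-\).

The function (18) is then half the squared norm of a triangular map with invertible Jacobian. Its minimizer is nondegenerate and is given by

\[
q_j^*=\epsilon^{k^j}z_j,\qquad z_j:=Q_j(z_{j-1})\quad(j\ge1),\qquad q_0^*=\epsilon z_0.
\]

Let \(\theta^-=(z_0,Q_2,Q_4,\ldots)\) and \(\theta^+=(Q_1,Q_3,\ldots)\) range over open unit balls of coefficients, and let \(\epsilon\) range over an open interval about zero. Call a sweep method *smooth* if the maps in (19) are \(C^\infty\) functions of \((\epsilon,\theta^\pm,W_1,\ldots,W_{s-1})\) on open sets containing the arguments that occur.

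For small \(|\epsilon|\), our algorithm with \(\alpha_1=0\) and a fixed gain is smooth. Its sweeps have dimension at most \(n+\dim\mathcal V=O(n^k)\), and its error after \(i\) iterations is \(O(|\epsilon|^{k^r})\).

**Proposition 5.3.** Suppose a smooth sweep method for the problems (17), (21) has \(N_1,\ldots,N_r\le N\), where

\[
r\big((k^r+1)N+2d\big)\le d\binom{d+k-1}{k}.\tag{22}
\]

Then there are \(\theta^\pm\) and \(c>0\) such that \(\|x_i-x^*\|\ge c\,\epsilon^{k^{2i-1}}\) for all small \(\epsilon>0\).

For fixed \(i,k\) and large \(n=4id\), condition (22) holds whenever \(N\le c'n^{k+1}\), with \(c'=c'(i,k)>0\).

**Proof:** Let \(\hat W_s\) list the Taylor coefficients of \(W_s\) at \(\epsilon=0\) through order \(k^r\). By the chain rule, the \(\hat W_s\) satisfy smooth relations of the form (19), with \(\theta^\pm\) in place of \(V^\pm\). For \(s\le r\), each has at most \((k^r+1)N\) components.

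If the conclusion fails, then for every \(\theta^\pm\) the Taylor coefficients of \(x_i(2)\) and \(q^*\) agree through order \(k^r\). In particular, \(z_r\) is part of \(\hat W_{r+1}\). We show that this is impossible.

For \(s=0,\ldots,r\), we construct nonempty submanifolds \(Z_s^\pm\) of the two balls, each of codimension at most \(s((k^r+1)N+2d)\), such that

1. \(\hat W_1,\ldots,\hat W_s\) and \(z_0,\ldots,z_{s-1}\) are constant on \(Z_s^-\times Z_s^+\);
2. \(z_s\), which then depends on one side only, has rank at least \(d\) everywhere on the submanifold of that side.

For \(s=0\), take the whole balls.

Given stage \(s-1\), let \(\sigma\) be the side owning \(Q_s\). Then \(\hat W_s\) is a smooth function on \(Z_{s-1}^\sigma\). Restrict it to the open set where its rank is maximal, and take a nonempty fiber \(Z\). Fix a point of \(Z\), and let \(L\) be the projection of the tangent space at that point onto the coefficients of \(Q_s\). With \(M=\binom{d+k-1}{k}\), condition (22) shows that \(L\) has codimension at most \(dM\).

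On the other side, restrict to the open set where \(z_{s-1}\) has maximal rank, and let \(Y\) be its image. The projection of \(Y\) onto some \(d\) coordinates contains an open set. So the \(M\) monomials of degree \(k\) in those coordinates are linearly independent on \(Y\). We can therefore choose \(y^1,\ldots,y^M\in Y\) for which

\[
Q\mapsto\big(Q(y^1),\ldots,Q(y^M)\big)
\]

maps the homogeneous polynomial maps of degree \(k\) onto \((\mathbb R^{2d})^M\). The image of \(L\) has dimension at least \(dM\). Hence, for some \(j\), the space \(\{Q(y^j):Q\in L\}\) has dimension at least \(d\).

Let \(Z_s^\sigma\) be a neighborhood in \(Z\) of the chosen point on which \(Q_s(y^j)\) has rank at least \(d\). On the other side, take the fiber \(z_{s-1}=y^j\), which adds at most \(2d\) to the codimension. This completes stage \(s\).

Since \(r\) is odd, \(z_r\) is a nonconstant function on \(Z_r^+\). But on \(Z_r^-\times Z_r^+\), the list \(\hat W_{r+1}\) depends on \(\theta^-\) alone, so it cannot contain \(z_r\). ∎
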